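# On the hidden convexity of stable set optimization problems via upper set less order relations

Claude

*Autonomous unpublished manuscript*

**Keywords:** *set optimization, Painlevé–Kuratowski convergence, strictly quasiconnected, strictly quasiconvex, exact convexification*

## ABSTRACT

Stability theorems for efficient solutions of set optimization problems commonly assume strict quasiconvexity or the weaker strict quasiconnectedness. This paper proves a converse. We consider the upper set less order of a cone with nonempty interior, a compact constraint set, and a Hausdorff cone-continuous objective mapping with compact values and relatively compact range. The efficient solutions meeting a prescribed goal are stable, for every goal and all feasible perturbations, if and only if the problem extends to a strictly quasiconvex problem on a Hilbert space with the same solutions. In particular, every strictly quasiconnected problem of this kind has such an extension. If the constraint set lies in $\mathbb R^d$, the objective consists of $m$ continuous scenarios and the cone is given by $k$ linear inequalities, the Hilbert space can be taken of finite dimension depending only on $d,m,k$. With infinitely many scenarios this fails, already for a Lipschitz problem on a planar disc.

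## 1. INTRODUCTION

In the approach of Kuroiwa (1998), the values of a set-valued objective are compared through order relations between sets. The upper set less order is the one behind worst-case robust multiobjective optimization (Ehrgott *et al.,* 2014). Since data are inexact, one wants the solutions of approximating problems to converge to those of the original problem.

Gutiérrez *et al.* (2016) studied this question in the image space. Karuna and Lalitha (2019) obtained external and internal stability using strict cone-quasiconvexity. Han (2022) replaced the line segments in that condition by arbitrary paths, which gives strict cone-quasiconnectedness. Day *et al.* (2025) used Han's condition for the upper set less order and proved external stability of efficient solutions. They also proved internal stability up to equivalence of values. These are sufficient conditions, and they leave two questions. How much convexity does stability require? Does the passage from segments to paths produce new problems, or only convex problems written in unsuitable variables?

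We answer both questions for compact constraint sets, under the continuity assumption (H) of Section 3.

* Theorem 1 shows that stability under all goal constraints $F(x)\preceq A$ is equivalent to strict quasiconvexity after a change of variables. The constraint set is embedded in a Hilbert space, and the objective is extended to the whole space without creating or losing solutions. Every strictly quasiconnected problem satisfying (H) admits such an extension.
* Theorem 2 treats constraint sets in $\mathbb R^d$, finitely many continuous scenarios and polyhedral cones. In that case a bounded number of additional variables suffices, however irregular the data are. Corollary 3 deduces a description of all Pareto fronts of continuous strictly quasiconvex multiobjective problems on compact convex sets.
* Theorem 3 gives a strictly quasiconnected problem on a planar disc with no quasiconvex reformulation in any finite dimension.

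Several earlier results are related. Chen and Han (2023) proved contractibility of solution sets under a convexlikeness assumption. Billera and Bixby (1973) characterized Pareto surfaces for concave utilities. Li (1996) convexified Pareto fronts by taking powers of the objectives, under regularity assumptions on the front. Tancer (2010) found families of intersection patterns that convex sets cannot realize in any fixed dimension. To our knowledge, none of the three theorems above has appeared before.

## 2. RESEARCH METHODS

We use the Gerstewitz scalarization (Khan *et al.,* 2015) to attach a compact set of active points to each efficient solution. We then build a feature map in which these active points admit Lagrange multipliers, and we construct the quasiconvex problem from the multipliers. The finite-dimensional feature map uses the snowflake embedding of Assouad (1983), together with staircase functions in the spirit of Kolmogorov (1957). The counterexample uses the bound of Warren (1968) on sign patterns, following the counting method of Alon *et al.* (1985).

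## 3. RESULTS AND DISCUSSION

Let $\mathbb X$ and $\mathbb Y\ne\{0\}$ be normed spaces, let $C\subset\mathbb Y$ be a closed convex pointed cone, and fix $e\in\operatorname{int}C$. We write $\mathcal P(\mathbb Y)$ for the nonempty subsets of $\mathbb Y$ and $\mathcal K(\mathbb Y)$ for the nonempty compact ones. Put
$$A\preceq B\iff A\subset B-C,\qquad A\prec B\iff A\subset B-\operatorname{int}C,$$
and write $A\sim B$ if $A\preceq B\preceq A$.

The Gerstewitz function $\zeta(w)=\max\{t:w-te\in C\}$ is finite and Lipschitz, and $\zeta(w+te)=\zeta(w)+t$. It is nonnegative exactly on $C$ and positive exactly on $\operatorname{int}C$ (Khan *et al.,* 2015). For $A,B\in\mathcal K(\mathbb Y)$ define
$$h(y,A)=\max_{a\in A}\zeta(a-y)=\max\{t:y+te\in A-C\},$$
$$\varphi(A,B)=-\min_{a\in A}h(a,B)=\min\{t:A\preceq B+te\}.$$
Then $h(y,A\cup B)=\max\{h(y,A),h(y,B)\}$, and $A\preceq B$ if and only if $h(\cdot,A)\le h(\cdot,B)$. It follows that
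$$\varphi(A,B)=\sup_y\,[h(y,A)-h(y,B)],\qquad A\preceq B\iff\varphi(A,B)\le0,\qquad A\prec B\iff\varphi(A,B)<0.\tag{1}$$
In particular, $A\prec A$ never holds for compact $A$.

We use the pseudometric $D(A,B)=\sup_y|h(y,A)-h(y,B)|$. By (1), $\varphi$ is continuous for $D$. Since $\varepsilon e-C$ is a neighborhood of $0$ for every $\varepsilon>0$, continuity of a compact-valued mapping for $D$ is the same as Hausdorff $C$-continuity (H-$C$-continuity) in the sense of Day *et al.* (2025).

We study the problem
$$\text{(SOP)}\qquad\min F(x)\quad\text{subject to }x\in X$$
under the following assumption.

**(H)** *The set $X\subset\mathbb X$ is nonempty and compact, $F:X\to\mathcal K(\mathbb Y)$ is H-$C$-continuous, and $Y_0=\operatorname{cl}\bigcup_{x\in X}F(x)$ is compact.*

Every Hausdorff continuous compact-valued mapping on a compact set satisfies (H). Let $\Gamma\subset X\times Y_0$ be the closure of the graph of $F$. The function $(y,x)\mapsto h(y,F(x))$ is continuous, so
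$$h(y,F(b))\ge0\quad\text{for all }(b,y)\in\Gamma.\tag{2}$$

**Definition 1.** A point $b\in X$ is *efficient* if $x\in X$ and $F(x)\preceq F(b)$ imply $F(b)\preceq F(x)$. It is *weakly efficient* if no $x\in X$ satisfies $F(x)\prec F(b)$. The corresponding sets are denoted by $\operatorname{Eff}(F,X)\subset\operatorname{WEff}(F,X)$.

If $X$ is compact and $F$ is compact-valued and H-$C$-continuous, the sets $\{x':F(x')\preceq F(x)\}$ are compact. By Zorn's lemma each contains an efficient point. This is the *domination property*.

**Definition 2.** (Han, 2022; Day *et al.,* 2025) The mapping $F$ is *$C$-strictly quasiconnected* on $X$ if, whenever $u\ne v$, $A\in\mathcal P(\mathbb Y)$ and $F(u),F(v)\preceq A$, there is a continuous path $\gamma:[0,1]\to X$ from $u$ to $v$ with $F(\gamma(t))\prec A$ for $0<t<1$.

It is enough to take $A=F(u)\cup F(v)$, so the requirement is
$$F(\gamma(t))\prec F(u)\cup F(v),\qquad0<t<1.\tag{3}$$
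If $X$ is convex and (3) always holds for $\gamma(t)=(1-t)u+tv$, then $F$ is *$C$-strictly quasiconvex*. If all sets $\{x:F(x)\preceq A\}$ with $A\in\mathcal P(\mathbb Y)$ are convex, then $F$ is *$C$-quasiconvex*.

**Definition 3.** An *approximation* of (SOP) is a sequence of nonempty compact sets $X_n\subset\mathbb X$ and H-$C$-continuous mappings $F_n:X_n\to\mathcal K(\mathbb Y)$ such that $X_n\to X$ in the Hausdorff sense and
$$D(F_n(x_n),F(x))\to0\quad\text{whenever }x_n\in X_n,\ x_n\to x.\tag{4}$$
For a *goal* $A\in\mathcal K(\mathbb Y)$, put
$$\operatorname{Eff}_A(F,X)=\{x\in\operatorname{Eff}(F,X):F(x)\preceq A\}.$$
This is the efficient set of (SOP) with the additional constraint $F(x)\preceq A$. We call (SOP) *goal-stable* if
$$\operatorname{Ls}\operatorname{Eff}_{A_n}(F_n,X_n)\subset\operatorname{Eff}_A(F,X)\subset\operatorname{Li}\operatorname{Eff}_{A_n}(F_n,X_n)$$
for every approximation and all goals with $D(A_n,A)\to0$ such that the constraint $F_n(x)\preceq A_n$ is feasible for large $n$. Here Ls and Li are the Painlevé–Kuratowski upper and lower limits.

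The two inclusions express external and internal stability. Condition (4) follows from the continuity and H-$C$ convergence assumed by Day *et al.* (2025). It also holds along subsequences, because $X_n\to X$. Taking $A_n=A=\{te\}$ with $t$ large shows that goal-stability includes the convergence of $\operatorname{Eff}(F_n,X_n)$ to $\operatorname{Eff}(F,X)$.

**Definition 4.** An *exact convexification* of (SOP) in a Hilbert space $H$ consists of a continuous injection $p:X\to H$ and a Hausdorff continuous, $C$-strictly quasiconvex mapping $G:H\to\mathcal K(\mathbb Y)$ such that

(i) $G(p(x))\sim F(x)$ for all $x\in X$;

(ii) for every $z\in H\setminus p(X)$ there is $x\in X$ with $F(x)\prec G(z)$.

By transitivity, (i) and (ii) give
$$\operatorname{Eff}(G,K)=p(\operatorname{Eff}(F,X)),\qquad\operatorname{WEff}(G,K)=p(\operatorname{WEff}(F,X))$$
whenever $p(X)\subset K\subset H$. One may take $K=H$, or the compact convex set $K=\operatorname{cl}\operatorname{conv}p(X)$.

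### Stability and exact convexification of the set optimization problem

The link between Definitions 3 and 4 is the following consequence of (3).

**(S)** *For all $u\ne v$ in $X$ there is $w\in X$ with $F(w)\prec F(u)\cup F(v)$.*

**Lemma 1.** Assume (H) and (S).

(i) For each $A\in\mathcal K(\mathbb Y)$, the function $\varphi(F(\cdot),A)$ has a unique minimizer $R(A)$ on $X$, and $R$ is continuous for $D$.

(ii) The range of $R$ equals both $\operatorname{Eff}(F,X)$ and $\operatorname{WEff}(F,X)$. For $b$ in this set, $R(F(b))=b$, and $F(x)\preceq F(b)$ implies $x=b$.

(iii) Any two distinct efficient points $u,v$ are joined by a path in $\operatorname{Eff}(F,X)$ satisfying (3).

**Proof.** (i) A minimizer exists by compactness. If $u\ne v$ both give the minimum value $\tau$, then $F(u)\cup F(v)\preceq A+\tau e$, and the point $w$ from (S) gives a smaller value. If $D(A_n,A)\to0$, then $\varphi(F(\cdot),A_n)\to\varphi(F(\cdot),A)$ uniformly. Hence every cluster point of $R(A_n)$ equals $R(A)$.

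(ii) If $F(x)\preceq F(R(A))$, then $x$ is also a minimizer, so $x=R(A)$. Thus $R(A)$ is efficient. If $b$ is weakly efficient, then $\varphi(F(x),F(b))\ge0=\varphi(F(b),F(b))$ for all $x$, so $b=R(F(b))$.

(iii) For $s\in\mathbb R$ put
$$A_s=\big(F(u)-\max\{s,0\}e\big)\cup\big(F(v)-\max\{-s,0\}e\big).$$
For large $T$ we have $A_{-T}\sim F(u)$ and $A_T\sim F(v)$. So $s\mapsto R(A_s)$, $|s|\le T$, is a path of efficient points from $u$ to $v$.

For each $s$, the function $\varphi(F(\cdot),A_s)$ is nonpositive at $u$ or at $v$. If $R(A_s)\notin\{u,v\}$, uniqueness forces its minimum to be negative, and then
$$F(R(A_s))\prec A_s\preceq F(u)\cup F(v).$$
It remains to take the part of the path between its last visit to $u$ and its next visit to $v$. ∎

A pair $(b,I)\in X\times\mathcal K(Y_0)$ is called a *certificate* if $\{b\}\times I\subset\Gamma$ and
$$h(y,F(b))=0\ \text{ for all }y\in I,\qquad\max_{y\in I}h(y,F(x))\ge0\ \text{ for all }x\in X.$$
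These conditions are closed when $\mathcal K(Y_0)$ carries the Hausdorff metric. Hence the certificates form a compact set $\mathcal C$.

**Lemma 2.** Assume (H) and (S).

(i) There is a nondecreasing function $\rho:(0,\infty)\to(0,1]$ such that
$$\max_{y\in I}h(y,F(x))\ge\rho(\|x-b\|)\quad\text{for all }(b,I)\in\mathcal C,\ x\in X\setminus\{b\}.$$

(ii) Let $A\in\mathcal K(\mathbb Y)$, $b=R(A)$ and $\tau=\varphi(F(b),A)$. There is a certificate $(b,I)$ with $h(y,A)\le-\tau$ for all $y\in I$.

**Proof.** (i) Suppose that $x\ne b$ and $h(y,F(x))\le0$ for all $y\in I$. By (S) and (1), some $w$ satisfies $h(y,F(w))<0$ for all $y\in I$. This contradicts the definition of a certificate, so the maximum in (i) is positive. It is continuous in $(b,I,x)$. Let $\rho(r)$ be the smaller of $1$ and its infimum over the compact set $\{(b,I,x):\|x-b\|\ge r\}$.

(ii) Replacing $A$ by $A+\tau e$, we may assume $\tau=0$. Put
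$$I=\{y:(b,y)\in\Gamma,\ h(y,A)\le0\}.$$
This set is compact, and it is nonempty because $\varphi(F(b),A)=0$. From (2) and $F(b)\preceq A$ we get $h(y,F(b))=0$ on $I$.

Let $x\in X$ and choose an efficient $v$ with $F(v)\preceq F(x)$. It suffices to find $y\in I$ with $h(y,F(v))\ge0$. This is clear if $v=b$. Otherwise, Lemma 1(iii) gives $x_n\to b$ with $F(x_n)\prec F(b)\cup F(v)$.

Since $\varphi(F(x_n),A)\ge0$, there is $y_n\in F(x_n)$ with $h(y_n,A)\le0$. Then $h(y_n,F(b))\le0$, whereas $h(y_n,F(b)\cup F(v))>0$. Therefore $h(y_n,F(v))>0$. Any cluster point $y$ of $(y_n)$ belongs to $I$ and satisfies $h(y,F(v))\ge0$. ∎

The next lemma reduces convexification to the existence of multipliers for certificates.

**Lemma 3.** Assume (H) and (S). Let $H$ be a Hilbert space, $p:X\to H$ a continuous injection, and $\Omega_0\subset\Gamma\times H$ a compact set that projects onto $\Gamma$. Suppose that

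(K1) $\langle q,p(x)-p(b)\rangle<0$ whenever $(b,y,q)\in\Omega_0$, $x\ne b$ and $h(y,F(x))\le0$;

(K2) for each $(b,I)\in\mathcal C$ there is $w\in\operatorname{cl}\operatorname{conv}\{q:(b,y,q)\in\Omega_0,\ y\in I\}$ with $\langle w,p(x)-p(b)\rangle\ge0$ for all $x\in X$.

Then there is $G$ such that $(p,G)$ is an exact convexification.

**Proof.** *Step 1: enlarging $\Omega_0$.* Let $W$ be the closed convex hull of $0$ and all vectors $q$ occurring in $\Omega_0$. It is compact. Put
$$\Omega=\{(b,y,q-w):(b,y,q)\in\Omega_0,\ w\in W,\ \langle w,p(x)-p(b)\rangle\ge0\ \text{for all }x\in X\}.$$
The set $\Omega$ is compact, contains $\Omega_0$ and satisfies (K1).

*Step 2: strictly convex functions.* For $r>0$, let $\mu(r)$ be the smaller of $1$ and
$$\inf\{-\langle q,p(x)-p(b)\rangle:(b,y,q)\in\Omega,\ h(y,F(x))\le0,\ \|p(x)-p(b)\|\ge r\}.$$
The function $\mu$ is nondecreasing, and it is positive by (K1) and compactness. Fix $\Delta>\operatorname{diam}p(X)$ and put
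$$\kappa(r)=\Delta^{-2}\int_0^r(r-s)\mu(s)\,ds.$$
Then $\kappa$ is strictly increasing and strictly convex on $[0,\infty)$, with $\kappa(0)=0$ and $\kappa(r)<\mu(r)$ for $0<r\le\Delta$. For $\omega=(b,y,q)\in\Omega$ define
$$\lambda_\omega(z)=\langle q,z-p(b)\rangle+\kappa(\|z-p(b)\|).$$
This function is strictly convex in $z\in H$ and jointly continuous in $(\omega,z)$.

If $x\ne b$ and $h(y,F(x))\le0$, then $\lambda_\omega(p(x))<0$. If $x=b$, then $\lambda_\omega(p(x))=0$ and (2) applies. Consequently,
$$\lambda_\omega(p(x))\ge0\Rightarrow h(y,F(x))\ge0,\qquad\lambda_\omega(p(x))>0\Rightarrow h(y,F(x))>0.\tag{5}$$

*Step 3: rescaling.* For $s\in\mathbb R$, let $\theta(s)$ be the smaller of $1$ and
$$\inf\{h(y,F(x)):\omega=(b,y,q)\in\Omega,\ x\in X,\ \lambda_\omega(p(x))\ge s\}.$$
The function $\theta$ is bounded and nondecreasing. By (5) and compactness, $\theta(s)>0$ for $s>0$ and $\lim_{s\uparrow0}\theta(s)\ge0$. Define
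$$\Theta(s)=\int_0^s\theta(t)\exp(-t)\,dt\quad(s\ge0),\qquad\Theta(s)=s+\int_1^2\min\{\theta(ts),0\}\,dt\quad(s<0).$$
Then $\Theta$ is continuous and strictly increasing, $\Theta(0)=0$, and $\Theta\le\theta$. Hence
$$\Theta(\lambda_\omega(p(x)))\le h(y,F(x))\quad\text{for all }\omega=(b,y,q)\in\Omega,\ x\in X.\tag{6}$$

*Step 4: the mapping $G$.* Put
$$G(z)=\{\,y+\Theta(\lambda_\omega(z))\,e:\ \omega=(b,y,q)\in\Omega\,\}.$$
Since $\Omega$ is compact, $G$ is compact-valued and Hausdorff continuous. If $z$ lies in the open segment between $z_0\ne z_1$, then
$$\Theta(\lambda_\omega(z))<\max\{\Theta(\lambda_\omega(z_0)),\Theta(\lambda_\omega(z_1))\}$$
for every $\omega$. Thus $G(z)\prec G(z_0)\cup G(z_1)$, and $G$ is $C$-strictly quasiconvex.

By (6), $G(p(x))\preceq F(x)$. The triples with $b=x$ and $y\in F(x)$ show that $F(x)\subset G(p(x))$. This proves Definition 4(i).

*Step 5: exactness.* Let $z\in H$, $b=R(G(z))$ and $\tau=\varphi(F(b),G(z))$. If $\tau<0$, then $F(b)\prec G(z)$.

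Suppose that $\tau\ge0$. Lemma 2(ii) gives a certificate $(b,I)$ with $h(y,G(z))\le0$ on $I$. Take $w$ from (K2). For each $(b,y,q)\in\Omega_0$ with $y\in I$, the triple $\omega=(b,y,q-w)$ lies in $\Omega$, and
$$\Theta(\lambda_\omega(z))\le h(y,G(z))\le0.$$
Therefore
$$\langle q-w,z-p(b)\rangle+\kappa(\|z-p(b)\|)\le0.$$
This inequality extends to the closed convex hull of these vectors $q$, which contains $w$. Taking $q=w$ gives $z=p(b)$. This proves Definition 4(ii). ∎

We now state the first main result.

**Theorem 1.** Under (H), the following statements are equivalent:

(a) (SOP) is goal-stable;

(b) condition (S) holds;

(c) $\operatorname{WEff}(F,X)=\operatorname{Eff}(F,X)$, and $F$ is $C$-strictly quasiconnected on this set;

(d) (SOP) has an exact convexification in $\ell^2$.

In particular, all four hold if $F$ is $C$-strictly quasiconnected on $X$.

**Proof.** (b)⇒(c) is contained in Lemma 1.

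(c)⇒(b). Let $u\ne v$. If one of them is not efficient, it is strictly dominated by some $w$, and this $w$ satisfies (S). If both are efficient, use (3).

(a)⇒(b). Suppose that (S) fails for $u\ne v$. Put $A_n=A=F(u)\cup F(v)$, $X_n=X$ and $F_n(x)=F(x)+n^{-1}\|x-u\|e$. If $x\ne u$ and $F_n(x)\preceq A$, then $F(x)\prec A$, which is excluded. Hence $\operatorname{Eff}_A(F_n,X)=\{u\}$ for all $n$, and (a) gives $\operatorname{Eff}_A(F,X)=\{u\}$. The same argument with $v$ gives a contradiction.

(b)⇒(a). Write $E_n=\operatorname{Eff}_{A_n}(F_n,X_n)$ and $E=\operatorname{Eff}_A(F,X)$. By feasibility and the domination property, $E_n\ne\emptyset$ for large $n$. Every sequence $x_n\in X_n$ has a cluster point in $X$.

Let $x_n\in E_n$ converge to $x$ along a subsequence. By (1) and (4), $F(x)\preceq A$. If $F(v)\prec F(x)$ for some $v\in X$, choose $v_n\in X_n$ with $v_n\to v$. Then $F_n(v_n)\prec F_n(x_n)$ far along the subsequence, which is impossible. So $x$ is weakly efficient, hence efficient. This proves $\operatorname{Ls}E_n\subset E$.

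Now let $x\in E$, and suppose first that $F(x)\prec A$. Choose $x_n\in X_n$ with $x_n\to x$, and efficient points $z_n\in X_n$ with $F_n(z_n)\preceq F_n(x_n)$. Then $z_n\in E_n$ for large $n$. Each cluster point $z$ of $(z_n)$ satisfies $F(z)\preceq F(x)$, so $z=x$ by Lemma 1(ii). Thus $x\in\operatorname{Li}E_n$.

For a general $x\in E$ there are two cases. If $E$ contains another point, Lemma 1(iii) shows that $x$ is a limit of efficient points $x'$ with $F(x')\prec A$. Then $x$ lies in the closed set $\operatorname{Li}E_n$. If $E=\{x\}$, the inclusion $\operatorname{Ls}E_n\subset E$ forces every selection $x_n\in E_n$ to converge to $x$.

(d)⇒(b). Let $z$ be the midpoint of $p(u)\ne p(v)$. Then $G(z)\prec F(u)\cup F(v)$, and Definition 4 gives $w\in X$ with $F(w)\preceq G(z)$.

(b)⇒(d). We verify the hypotheses of Lemma 3. For an open subset $U$ of a metric space, let $\chi_U$ be a continuous function into $[0,1]$ that is positive exactly on $U$. The open set
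$$O=\{(b,y,x)\in X\times Y_0\times X:\ x\ne b,\ h(y,F(x))>0\}$$
is a countable union of products $U_j\times V_j$, $j\ge1$, with $U_j$ open in $X\times Y_0$ and $V_j$ open in $X$. The continuous function
$$P(b,y,x)=\sum_j2^{-j}\chi_{U_j}(b,y)\chi_{V_j}(x)$$
is positive on $O$ and zero elsewhere.

By Lemma 2(i) and compactness of $\mathcal C$, for each $n\ge1$ there is $\eta_n\in(0,1]$ such that
$$\max_{y\in I}P(b,y,x)\ge2\eta_n\quad\text{whenever }(b,I)\in\mathcal C,\ \|x-b\|\ge1/n.$$
Cover $Y_0$ by finitely many sets, say $M_n$, on each of which $P(b,\cdot,x)$ varies by at most $\eta_n$ for all $b,x$. Given a certificate $(b,I)$, form $I_n\subset I$ by choosing one point of $I$ in each of these sets that meets $I$. For $x\ne b$ we obtain
$$\sum_{n\ge1}\frac{2^{-n}}{|I_n|}\sum_{y\in I_n}P(b,y,x)\ge\varepsilon(\|x-b\|),\qquad\varepsilon(r):=\sup_{n\ge1/r}\frac{2^{-n}\eta_n}{M_n}.\tag{7}$$
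The function $\varepsilon$ is nondecreasing, takes values in $(0,1]$, and does not depend on the certificate.

Write $\{(b,x):b\ne x\}$ as a countable union of open products $U_j'\times V_j'$ whose factors are at distance $r_j>0$, and put
$$\nu(b,x)=\sum_j2^{-j}\varepsilon(r_j)\chi_{U_j'}(b)\chi_{V_j'}(x).$$
Then $\nu(b,b)=0$, and $0<\nu(b,x)\le\varepsilon(\|x-b\|)$ for $x\ne b$.

Distribute the square root of each coefficient in the two series to each of its two factors. This gives continuous mappings $q:X\times Y_0\to\ell^2$ and $p:X\to\ell^2$ with
$$\langle q(b,y),p(x)\rangle=P(b,y,x)-\nu(b,x).$$
The right side vanishes at $x=b$, so it also equals $\langle q(b,y),p(x)-p(b)\rangle$. The functions $\chi_{V_j'}$ separate points, so $p$ is injective.

Let $\Omega_0$ be the graph of $q$ over $\Gamma$. If $x\ne b$ and $h(y,F(x))\le0$, then $P=0<\nu$, which gives (K1). By (7), condition (K2) holds with
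$$w=\sum_{n\ge1}\frac{2^{-n}}{|I_n|}\sum_{y\in I_n}q(b,y).$$
Lemma 3 completes the proof. ∎

**Remark 1.** Under (H), the strictly quasiconnected problems in Theorem 1 of Day *et al.* (2025) are therefore strictly quasiconvex problems in other variables. The same is true under any other hypothesis that guarantees goal-stability. The goals cannot be omitted from this converse: a two-point problem with incomparable values has a stable efficient set but violates (S). The convexity obtained is that of Definition 2. We do not assert natural quasi $C$-convexity.

The hypothesis of Theorem 1 can be checked locally, in analogy with the theorem of Tietze (1928) on locally convex sets.

**Corollary 1.** Assume (H), and let $X$ be connected. Suppose that each point of $X$ has a neighborhood in which any two distinct points are joined by a path in $X$ satisfying (3). Then statements (a)–(d) of Theorem 1 hold.

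**Proof.** By compactness there is $\delta>0$ such that these paths exist whenever $0<\|u-v\|<\delta$. Fix $A\in\mathcal K(\mathbb Y)$ and put $S_t=\{x:\varphi(F(x),A)\le t\}$. Let $t_0$ be the infimum of those $t$ for which every $S_s$ with $s\ge t$ is nonempty and connected. As a nested intersection of continua, $S_{t_0}$ is nonempty and connected.

Suppose that $S_{t_0}$ has more than one point. Then it has no isolated point, and (3) shows that $\bigcup_{t<t_0}S_t$ is dense in it. So $S_t$ is $\delta/3$-dense in $S_{t_0}$ for all $t<t_0$ close to $t_0$. Two points of such an $S_t$ are joined by a chain in $S_{t_0}$ with steps smaller than $\delta/3$, hence by a chain in $S_t$ with steps smaller than $\delta$. By (3), they are joined by a path in $S_t$. This contradicts the definition of $t_0$.

Thus $\varphi(F(\cdot),A)$ has a unique minimizer. For $A=F(u)\cup F(v)$ with $u\ne v$, the minimum must then be negative, which is (S). ∎

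**Corollary 2.** Under (H) and (S), the set $\operatorname{Eff}(F,X)$ is homeomorphic to a compact retract of $\ell^2$. In particular, it is contractible and locally contractible.

**Proof.** By Lemma 1, the efficient set is the fixed point set of the continuous mapping $R\circ F$, so it is compact. The mapping $z\mapsto p(R(G(z)))$ retracts $\ell^2$ onto $p(\operatorname{Eff}(F,X))$. ∎

### Exact convexification in finite dimension

The proof of Theorem 1 uses new coordinates at every scale. For finitely many scenarios, the next two lemmas allow a fixed number of coordinates to serve all scales.

**Lemma 4.** (Assouad, 1983; see also Heinonen, 2001, Chapter 12) There are an integer $n_0$, a constant $\Lambda\ge1$ and a mapping $\xi:\mathbb R\to\mathbb R^{n_0}$ such that
$$|s-t|\le\|\xi(s)-\xi(t)\|^2\le\Lambda|s-t|\quad\text{for all }s,t\in\mathbb R.$$

**Lemma 5.** Let $J$ be a compact interval and let $\rho:(0,\infty)\to(0,1]$ be nondecreasing. There are continuous strictly increasing functions $\alpha_1,\alpha_2$ on $J$ such that
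$$0<(\alpha_1(t)-\alpha_1(s))(\alpha_2(t)-\alpha_2(s))\le\rho(|t-s|)\quad\text{for all }s\ne t\text{ in }J.$$

**Proof.** After an affine change of variable we may take $J=[0,1]$. Let $E_1$ and $E_2$ be the sets of numbers $z+\sum_{i\ge1}d_i7^{-i}$ with $z\in\mathbb Z$ and all digits in $\{0,1\}$ and in $\{3,4\}$, respectively. Then
$$E_1\subset\mathbb Z+[0,\tfrac16],\qquad E_2\subset\mathbb Z+[\tfrac12,\tfrac23],\qquad7E_c\subset E_c\quad(c=1,2).$$
Let $a_c$ be the Cantor function of $E_c$. It is continuous and nondecreasing, it is constant on every interval that misses $E_c$, and $a_c(0)=0$, $a_c(t+1)=a_c(t)+1$. Put
$$\alpha_c(t)=\sum_{j\ge0}2^{-j-1}\rho(7^{-j-1})\,7^{-j}a_c(7^jt).$$
These functions are continuous and strictly increasing, and they map $[0,1]$ into $[0,1]$.

Let $7^{-n-1}<t-s\le7^{-n}$ with $n\ge0$. If $n\ge1$, the interval $7^{n-1}[s,t]$ has length less than $1/3$, so it misses some $E_c$. Then $7^j[s,t]$ misses this $E_c$ for all $0\le j<n$. For this $c$, or for either $c$ if $n=0$, only the terms with $j\ge n$ contribute. Hence
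$$\alpha_c(t)-\alpha_c(s)\le\rho(7^{-n-1})\le\rho(t-s).$$
The other factor is at most $1$. ∎

**Theorem 2.** For all positive integers $d,m,k$ there is an integer $N=N(d,m,k)$ with the following property. Assume that

(i) $X\subset\mathbb R^d$ is nonempty and compact;

(ii) $F(x)=\{f_1(x),\dots,f_m(x)\}$, where each $f_i:X\to\mathbb Y$ is continuous;

(iii) $C=\{y:y_j^*(y)\ge0,\ j=1,\dots,k\}$ for nonzero continuous linear functionals $y_j^*$.

Then (SOP) is goal-stable if and only if it has an exact convexification in $\mathbb R^N$. The first $d$ coordinates of $p(x)$ can be taken equal to $x$.

**Proof.** Assumption (H) holds, and $\Gamma$ is the graph of $F$. The proof of (d)⇒(b) in Theorem 1 works in any Hilbert space, which gives the "if" part. Conversely, assume (S), and normalize $y_j^*(e)=1$, so that $\zeta=\min_jy_j^*$.

Say that a function on $X\times X$ has *rank at most $r$* if it is a sum of $r$ products $a(b)c(x)$ of continuous functions. Such rank bounds add under sums and multiply under products.

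Take $\rho$ from Lemma 2(i), and apply Lemma 5 on an interval containing all coordinates of all points of $X$. The function
$$\nu(b,x)=\frac1d\sum_{s=1}^d(\alpha_1(x_s)-\alpha_1(b_s))(\alpha_2(x_s)-\alpha_2(b_s))$$
has rank at most $4d$. It vanishes for $x=b$ and satisfies $0<\nu(b,x)\le\rho(\|x-b\|)$ otherwise. For $1\le l,i\le m$ and $1\le j\le k$, put
$$u_{lij}(b,x)=y_j^*(f_i(x))-y_j^*(f_l(b)),\qquad Q_{lij}(b,x)=\big\|\xi(y_j^*(f_i(x)))-\xi(y_j^*(f_l(b)))\big\|^2.$$
These functions have ranks at most $2$ and $n_0+2$, and
$$|u_{lij}|\le Q_{lij}\le\Lambda|u_{lij}|,\qquad h(f_l(b),F(x))=\max_i\min_ju_{lij}(b,x).\tag{8}$$

On the cube $[-1,1]^{mk}$ consider the continuous function
$$\beta(\sigma)=(\Lambda+1)\max\{0,\ \max_i\min_j\sigma_{ij}\}.$$
By the Weierstrass theorem there is a polynomial $\Pi$, depending only on $m$ and $k$, such that
$$\beta-\tfrac1m\le\Pi<\beta\quad\text{on the cube}.\tag{9}$$
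Let $\delta$ be its degree. For $x\ne b$ define
$$\sigma_l=\Big(\frac{u_{lij}}{Q_{lij}+\nu}\Big)_{i,j}\in[-1,1]^{mk},\qquad B=\nu\prod_{l,i,j}(Q_{lij}+\nu)^\delta>0,\qquad L_l=B\,\Pi(\sigma_l).$$
The factor $B$ is the same for all $l$ and clears all denominators. So $L_l$ is a fixed polynomial in the functions $u$, $Q$ and $\nu$, and this polynomial is divisible by $\nu$. It follows that $L_l$, extended by zero for $x=b$, has rank at most some $r=r(d,m,k)$.

Put $N=d+mr$. Let $p(x)\in\mathbb R^N$ list the coordinates of $x$, followed by the factors depending on $x$ in the representations of $L_1,\dots,L_m$. Then $p$ is a continuous injection, and there are continuous mappings $q_l:X\to\mathbb R^N$ with
$$L_l(b,x)=\langle q_l(b),p(x)\rangle=\langle q_l(b),p(x)-p(b)\rangle.$$
The compact set $\Omega_0=\{(b,f_l(b),q_l(b)):b\in X,\ 1\le l\le m\}$ projects onto $\Gamma$.

If $x\ne b$ and $h(f_l(b),F(x))\le0$, then $\beta(\sigma_l)=0$ by (8). Hence $L_l<0$ by (9), which proves (K1).

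Let $(b,I)$ be a certificate, put $S=\{l:f_l(b)\in I\}$, and let $x\ne b$. By Lemma 2(i) and (8), there are $l\in S$ and $i$ such that $u_{lij}\ge\nu$ for all $j$. The corresponding entries of $\sigma_l$ are at least $1/(\Lambda+1)$, so $\beta(\sigma_l)\ge1$. Since $\beta\ge0$, (9) gives
$$\sum_{l\in S}L_l(b,x)\ge B\,(1-|S|/m)\ge0.$$
Thus (K2) holds with $w=|S|^{-1}\sum_{l\in S}q_l(b)$, and Lemma 3 applies. ∎

**Remark 2.** The efficient set of (SOP) is thus a coordinate projection of the efficient set of an unconstrained strictly quasiconvex problem. The number $N$ does not depend on any modulus of continuity or of strictness. The theorem is an existence statement and makes no claim about the cost of computing $p$ or $G$.

In the next corollary, a real function is strictly quasiconvex if its values on every open segment are smaller than the larger of its two endpoint values.

**Corollary 3.** Let $\mathbb R^m$ be ordered componentwise.

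(a) Let $X\subset\mathbb R^d$ be nonempty and compact, and let $f:X\to\mathbb R^m$ be continuous. Suppose that for all $u\ne v$ there is $w\in X$ with $f_i(w)<\max\{f_i(u),f_i(v)\}$ for all $i$. Put $N=N(d,m,m)$. Then there are a continuous injection $p:X\to\mathbb R^N$ and a continuous $g:\mathbb R^N\to\mathbb R^m$ with strictly quasiconvex components such that $g\circ p=f$. Moreover, for each $z\notin p(X)$, some $x\in X$ satisfies $f_i(x)<g_i(z)$ for all $i$.

(b) A nonempty set $P\subset\mathbb R^m$ is the Pareto front of $m$ continuous strictly quasiconvex functions on a compact convex subset of a normed space if and only if $P$ is compact, no two distinct points of $P$ are comparable, and
$$\text{for all }u\ne v\text{ in }P\text{ there is }w\in P\text{ with }w_i<\max\{u_i,v_i\}\text{ for all }i.$$
The convex set can always be chosen in $\mathbb R^{N(m,m,m)}$.

**Proof.** (a) Take $\mathbb Y=\mathbb R^m$, $C=\mathbb R^m_+$ and $e=(1,\dots,1)$. Let $M>\max_{i,j,x}|f_i(x)-f_j(x)|$, and let $a_i$ be $M$ times the $i$th unit vector. The mapping $F(x)=\{a_i+f_i(x)e:1\le i\le m\}$ satisfies (S), and $h(a_i,F(x))=f_i(x)$. Take $(p,G)$ from Theorem 2 and put $g_i(z)=h(a_i,G(z))$. All assertions follow from (1) and Definition 4.

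(b) For sufficiency, apply (a) to the identity on $X=P$, and restrict $g$ to $\operatorname{conv}p(P)$. For necessity, strict quasiconvexity makes every weakly efficient point efficient, so the front is compact. Given $u\ne v$ in $P$, take the midpoint of two preimages, and then a point $w\in P$ below its value. ∎

### Necessity of infinite dimension

We now show that Theorem 2 fails for infinitely many scenarios, even when $d=k=2$.

**Lemma 6.** (Warren, 1968, Theorem 3, with the constant rounded up) Consider $M$ real polynomials of degree at most $\delta$ in $V\le M$ variables, where $\delta\ge1$. They realize at most $(11\delta M/V)^V$ sign vectors in $\{-1,1\}^M$.

Let $X$ be the closed unit disc in $\mathbb R^2$. For $j\ge1$ put
$$n_j=\frac{(j,1)}{\sqrt{j^2+1}},\qquad\ell_j(x)=\langle n_j,x\rangle,\qquad c_j=\tfrac13\inf_{i\ne j}|\det(n_i,n_j)|.$$
The vectors $n_j$ and their limit $(1,0)$ are pairwise nonparallel, so $0<c_j\le1/3$. For a unit vector $w$ we have $|\det(n_i,n_j)|\le|\ell_i(w)|+|\ell_j(w)|$. Therefore
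$$|\ell_j(w)|\le c_j\ \Rightarrow\ |\ell_i(w)|\ge2\max\{c_i,c_j\}\quad\text{for all }i\ne j.\tag{10}$$

**Lemma 7.** Let $0<\delta_j\le c_j/20$, and let $\psi_j$ be smooth functions on $\mathbb R^2$ with $|\psi_j|,\|\nabla\psi_j\|,\|\nabla^2\psi_j\|\le c_j/20$. Put
$$g_j=\ell_j+\psi_j,\qquad f_0(x)=\|x\|^2,\qquad f_j^\pm=\pm g_j+\delta_jf_0.$$
Any $u\ne v$ in $X$ are joined by a path $\gamma$ in $X$ such that $f(\gamma(t))<\max\{f(u),f(v)\}$ for $0<t<1$, simultaneously for $f=f_0$ and all $f=f_j^\pm$.

**Proof.** Write $r=\|v-u\|\le2$, $w=(v-u)/r$, $u_t=(1-t)u+tv$ and $\vartheta=t(1-t)$. For a function $f$ put $\bar f(t)=(1-t)f(u)+tf(v)$. Then
$$|g_i(u_t)-\bar g_i(t)|\le c_i\vartheta r^2/40\quad\text{for all }i.$$

Call $j$ *critical* if $|\ell_j(w)|\le c_j$. By (10), at most one index is critical. If there is none, put $c=0$, $s(t)=0$ and $\gamma(t)=u_t$. If $j$ is critical, put $c=c_j$ and $\gamma(t)=u_t+s(t)n_j$, where $s(t)$ is determined by $g_j(\gamma(t))=\bar g_j(t)$. The derivative of $g_j$ in the direction $n_j$ is at least $1/2$, so $s$ is well defined and continuous. In both cases $|s(t)|\le c\vartheta r^2/20$.

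For $0<t<1$,
$$f_0(\gamma(t))\le\bar f_0(t)-\vartheta r^2+3|s(t)|<\bar f_0(t).$$
Hence $\gamma$ stays in $X$, and the assertion holds for $f_0$ and for $f_j^\pm$ with $j$ critical.

Let $i$ be noncritical and $f=f_i^\pm$. Put $a=|\ell_i(w)|$, so that $a\ge\max\{c_i,c\}$ by (10). Then
$$f(\gamma(t))\le\bar f(t)+c_i\vartheta r^2/40+2|s(t)|\le\bar f(t)+a\vartheta r/4.$$
On the other hand, $|f(u)-f(v)|\ge r(a-c_i/20-2\delta_i)\ge ar/2$. Therefore $\max\{f(u),f(v)\}\ge\bar f(t)+a\vartheta r/2$, and the assertion follows. ∎

**Theorem 3.** Let $X$ be the closed unit disc, $\mathbb Y=\mathbb R^2$ and $C=\mathbb R^2_+$. There is a $C$-strictly quasiconnected mapping $F:X\to\mathcal K(\mathbb R^2)$, Lipschitz for the Hausdorff distance, with the following property. For no $N$ does there exist a convex set $K\subset\mathbb R^N$ and a $C$-quasiconvex mapping $G:K\to\mathcal P(\mathbb R^2)$ such that
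$$\forall x\in X\ \exists z\in K:\ G(z)\preceq F(x),\qquad\forall z\in K\ \exists x\in X:\ F(x)\preceq G(z).\tag{11}$$
In particular, this problem has an exact convexification in $\ell^2$ but in no Euclidean space.

**Proof.** *Step 1: forbidden sign patterns.* Split the positive integers into consecutive blocks $J_1,J_2,\dots$ with $|J_N|=8(N+1)$. Fix $N$, put $j^*=\max J_N$, and take an integer $n\ge8(N+1)^2(j^*+1)$. Let $Z_N=\eta\{1,\dots,n\}^2$, where $\eta>0$ is so small that $\|x\|^2\le2^{-j^*-1}$ on $Z_N$. For $j\in J_N$, the function $\ell_j$ takes at most $(j^*+1)n$ values on $Z_N$.

Consider as unknowns a point $z_x\in\mathbb R^N$ for each $x\in Z_N$, and an affine function $a_{j,\beta}$ on $\mathbb R^N$ for each $j\in J_N$ and $\beta\in\ell_j(Z_N)$. These amount to at most $V=(N+1)n^2$ real variables. The expressions
$$a_{j,\ell_j(x)}(z_x),\qquad j\in J_N,\ x\in Z_N,\tag{12}$$
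are $M=8V$ polynomials of degree at most $2$. By Lemma 6 they realize at most $176^V<2^M$ sign vectors. Fix a sign vector $(\epsilon(j,x))$ that they do not realize.

*Step 2: the mapping $F$.* For $j\in J_N$, take a smooth compactly supported function equal to $\epsilon(j,x)$ at each $x\in Z_N$. Let $\psi_j$ be $2\delta_j$ times this function, with $\delta_j>0$ small enough for Lemma 7. Do this for every $N$.

Write $y(s,t)=(t+s,t-s)$. Then $y(s',t')\in y(s,t)+\operatorname{int}C$ if and only if $t'-t>|s'-s|$. Define
$$F(x)=\{0,\ y(0,f_0(x))\}\cup\{y(\pm2^{-j},\,2^{-j-4}f_j^\pm(x)):j\ge1\},$$
where the two signs agree. The functions $f_j^\pm$ are uniformly Lipschitz and bounded by $2$ in absolute value on $X$. So $F$ has compact values and is Lipschitz.

The paths of Lemma 7 satisfy (3). For the point $0\in F(\gamma(t))$ this uses $\max\{f_0(u),f_0(v)\}>0$, and for the other points it is the conclusion of that lemma. Hence $F$ is $C$-strictly quasiconnected.

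For $|\tau|\le2$ put
$$A_j^\pm(\tau)=\mathbb R^2\setminus\big(y(\pm2^{-j},2^{-j-4}\tau)+\operatorname{int}C\big).$$
Since $A_j^\pm(\tau)-C=A_j^\pm(\tau)$, we have
$$F(x)\preceq A_j^\pm(\tau)\ \Rightarrow\ f_j^\pm(x)\le\tau.\tag{13}$$
The converse holds when $\|x\|^2\le2^{-j-1}$, because no other point of $F(x)$ can then enter the removed cone. Indeed, for another point of index $i$, the $s$-coordinates differ by at least $\frac12\max\{2^{-i},2^{-j}\}$, and the $t$-coordinates differ by at most half as much. For the two points with $s=0$, the $s$-coordinates differ by $2^{-j}$, and the $t$-coordinates differ by at most $\frac582^{-j}$.

*Step 3: the contradiction.* Suppose that $K\subset\mathbb R^N$ and $G$ satisfy (11). For each $x\in Z_N$ choose $z_x\in K$ with $G(z_x)\preceq F(x)$. For $j\in J_N$ and $\beta\in\ell_j(Z_N)$, consider the convex sets
$$K^\pm=\{z\in K:G(z)\preceq A_j^\pm(\pm\beta-\delta_j)\}.$$
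They are disjoint. Otherwise (11) and (13) would give $x\in X$ with
$$2\delta_j\|x\|^2=f_j^+(x)+f_j^-(x)\le-2\delta_j.$$

Let $x\in Z_N$ satisfy $\ell_j(x)=\beta$. If $\epsilon(j,x)=-1$, then $f_j^+(x)\le\beta-\delta_j$, so $z_x\in K^+$ by the converse of (13). If $\epsilon(j,x)=1$, then $z_x\in K^-$ in the same way. These two finite sets of points have disjoint convex hulls. Hence some affine function $a_{j,\beta}$ is negative on the first and positive on the second. The expressions (12) then realize the forbidden sign vector, a contradiction.

The last assertion follows from Theorem 1, since every exact convexification satisfies (11). ∎

**Remark 3.** Keeping only the points with $j\in J_N$ gives a strictly quasiconnected problem on the disc with $m=16(N+1)$ smooth scenarios and no exact convexification in $\mathbb R^N$. So the dimension in Theorem 2 must grow at least linearly in $m$, even for $d=k=2$.

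## 4. CONCLUSION

For set optimization problems satisfying (H), stability of the efficient solutions under all goal constraints is equivalent to strict quasiconvexity after an embedding into a Hilbert space. In this setting, strictly quasiconnected problems are strictly quasiconvex problems in other variables. For constraint sets in $\mathbb R^d$, finitely many continuous scenarios and a polyhedral cone, the number of variables is bounded in terms of $d,m,k$ alone. For general compact values, infinitely many variables may be needed, even when the original problem has two. We leave open the optimal growth of $N(d,m,k)$ and whether Theorem 2 extends to nonpolyhedral cones.
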